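# A trust-region method with curvilinear steps that beats ε⁻² for minimax problems with a fixed number of functions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Minimax problem; Composite optimization; Curvilinear step; Second-order correction; Evaluation complexity

**Abstract.** SQP methods for the minimax problem stop when the solution of their subproblem has length at most $\varepsilon$. The standard bound for meeting this test with first derivatives is $O(\varepsilon^{-2})$ evaluations. We show that, for functions with bounded and Lipschitz continuous Hessians and an objective bounded below, this bound is not optimal for any fixed number $p$ of functions. We give a deterministic algorithm that needs $O(\varepsilon^{-2+\alpha})$ function and gradient evaluations, where $\alpha=\alpha(p)>0$ is explicit, though very small. The bound is independent of the dimension, requires no convexity of the functions and no constraint qualification, and holds for any convex Lipschitz outer function. For the maximum of two functions, a randomized algorithm using Hessian-vector products attains $\varepsilon^{-7/4}$, up to logarithms of the accuracy and the dimension. Only evaluations and products are counted; subproblems are assumed to be solved exactly.

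## 1. Introduction

We study the problem

$$\min_{x\in\mathbf R^n}F(x)=h(f_1(x),\dots,f_p(x)),\tag{1.1}$$

where the $f_i$ are smooth and possibly nonconvex, and $h$ is a known convex function with $|h(y)-h(y')|\le\|y-y'\|_\infty$. The choice $h(y)=\max_i y_i$ gives the minimax problem. After scaling, (1.1) also covers the usual exact penalty functions.

Write $f=(f_1,\dots,f_p)$. We call $x$ an **$\varepsilon$-K-T point** if

$$h(f(x)+f'(x)d)\ge F(x)-\varepsilon\|d\|-\varepsilon^2/L\qquad\text{for all }d\in\mathbf R^n,\tag{1.2}$$

where $L$ bounds the Hessians of the $f_i$. When $h=\max$, the minimax theorem shows that (1.2) holds exactly when some $\lambda\ge0$ with $\sum_i\lambda_i=1$ satisfies

$$\Big\|\sum_i\lambda_i\nabla f_i(x)\Big\|\le\varepsilon,\qquad \sum_i\lambda_i\big(F(x)-f_i(x)\big)\le\varepsilon^2/L.\tag{1.3}$$

This is the accuracy that the SQP stopping test calls for. Suppose that (1.2) holds and $B\succeq\sigma I$. Every $d$ with $h(f(x)+f'(x)d)+\frac12\langle d,Bd\rangle\le F(x)$ then satisfies

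$$\|d\|\le\big(2/\sigma+\sqrt{2/(\sigma L)}\big)\varepsilon .$$

This applies to the SQP step for every trust-region radius. The square in (1.3) matters. For $F(x)=\max\{0,\sqrt\varepsilon\,x\}$ at $x=\sqrt\varepsilon$, the two residuals can be made $0$ and $\varepsilon$, but the SQP step with $B=1$ has length $\sqrt\varepsilon$.

Much work on SQP methods for (1.1) concerns the curvature of the individual functions, which one matrix $B$ cannot represent. Fletcher [2] introduced the second-order correction for this purpose, and Yuan [3] proved its superlinear convergence. Zhou and Tits [4] used it in a nonmonotone arc search. Wang and Wang [1] combined it with a nonmonotone trust region and a curvilinear search. They stop when $\|d_k\|\le\varepsilon$ and compare methods by their numbers of function and gradient evaluations, but give no bound on these numbers. Their analysis also assumes that the active gradients are affinely independent. This fails in their seventh test problem, where eight functions of three variables are active.

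For (1.1), the worst-case bound $O(\varepsilon^{-2})$ is due to Cartis, Gould and Toint [5] and, for the length of the step, to Drusvyatskiy and Paquette [6]. For one smooth function, a Lipschitz Hessian reduces the number of gradients to $O(\varepsilon^{-7/4})$ [7,8]. Zhou [9] proved that this is optimal for deterministic dimension-free methods. Similar rates are known under bound constraints [10] and on manifolds [11], and the preprint [12] applies the method of [8] to inequality constrained problems. We know of no dimension-free first-order bound below $\varepsilon^{-2}$ for (1.2) that allows several nonlinear functions with dependent gradients.

In this paper we prove such a bound. Suppose that $F$ is bounded below, the Hessians are bounded and Lipschitz continuous, $p$ is fixed, and at most $k$ of the functions are not affine. Then a deterministic algorithm finds an $\varepsilon$-K-T point in

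$$O\big(\varepsilon^{-2+\alpha_k/6}\big),\qquad \alpha_k=\frac1{130^k\,k!},$$

evaluations of $(f,f')$ (Theorem 3.1). For the maximum of two functions, randomization and Hessian-vector products give the exponent $7/4$, up to logarithms (Theorem 4.1). The subproblems need no evaluations, but some are nonconvex, and we make no claim about arithmetic cost.

The proof uses the second-order correction as a change of variables. Where a gradient is large, the correction makes one more function affine, and we recurse. Where all relevant gradients are small, no such correction is available. We show that one small subspace reproduces the function values at all nearby points of the second kind, unless new negative curvature appears. We then bound the number of times that this can happen.

Assuming convexity until negative curvature is exhibited is an idea of Carmon et al. [7]. The use of Tverberg's theorem in Lemma 2.2 comes from the construction of quantum codes by Knill, Laflamme and Viola [14].

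Section 2 states the algorithm and Section 3 analyzes it. Section 4 treats two functions, and Section 5 concludes. Norms are Euclidean or spectral unless marked, and $P_W$ is the orthogonal projection onto $W$. In Sections 2 and 3, constants in $O(\cdot)$ depend only on $p$.

## 2. Algorithm

The main work is done on scaled quadratic models. A **problem of type $k$** is a function $\Phi=h\circ q$ together with a set $I$ of $k$ indices, such that:

- $h$ is 1-Lipschitz for $\|\cdot\|_\infty$;
- $q_1,\dots,q_p$ are quadratic, with Hessians satisfying $\|H_i\|\le2^{-k}$;
- $H_i=0$ for $i\notin I$.

We are given $q(0)$ and $q'(0)$. The Hessians are available only through **products** $v\mapsto(H_1v,\dots,H_pv)$. One product yields $q(x)$ and $q'(x)$ at any $x$. A point $x$ is **$k$-stable** if

$$\Phi(x+z)\ge\Phi(x)-(k+3)\qquad\text{whenever }\|z\|\le2^{-k}.$$

Given a large number $R$, we want either a $k$-stable point or a decrease of $R$, using far fewer than $R$ products. For $k\ge1$ put

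$$r=R^{1/(130k)},\quad G=r^7,\quad \gamma=r^{-20},\quad a=r^{80k+8},\quad \mu=\frac1{r^5a},\quad m=\Big\lceil\sqrt{r/\mu}\Big\rceil .\tag{2.1}$$

Throughout, $R$ exceeds a sufficiently large constant depending on $p$ and $k$. There are three kinds of steps.

**Trust-region step.** Minimize $h(q(x)+q'(x)z)$ over $\|z\|\le1$. If the minimum is at most $\Phi(x)-2$, move to $x+z$. The linearization error is at most $1/2$, so $\Phi$ decreases by at least $3/2$. Otherwise the same error bound shows that $x$ is $k$-stable.

**Curvilinear step.** Let $V_0=\operatorname{span}\{\nabla q_i:i\notin I\}$ and $g_i(x)=P_{V_0^\perp}\nabla q_i(x)$. Call $x$ **regular** if $\max_{i\in I}\|g_i(x)\|>G$, and **degenerate** otherwise. At a regular point choose $j$ attaining the maximum, and set

$$e=\frac{g_j(x)}{\|g_j(x)\|^2},\qquad \beta_i=\langle\nabla q_i(x),e\rangle,\qquad s(z)=\tfrac12\langle z,H_jz\rangle,$$

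$$\tilde q_i(z)=q_i(x+z)-\beta_is(z),\qquad T(z)=x+z-s(z)e .\tag{2.2}$$

Apply Algorithm 2.1 below to $\tilde\Phi=h\circ\tilde q$, with $r$ in place of $R$. If it returns $z$, move to $T(z)$. The curve $t\mapsto T(tz)$ has the form $x+td+t^2\tilde d$ used in [1,4].

**Lemma 2.1.** *The function $\tilde\Phi$ is of type $k-1$, and one product for it costs one product for $\Phi$. Let $\|z\|\le r^2$. Then $\|T(z)-x\|\le2r^2$, and:*

1. *if $\tilde\Phi(z)\le\tilde\Phi(0)-r$, then $\Phi(T(z))\le\Phi(x)-r/2$;*
2. *if $z$ is $(k-1)$-stable for $\tilde\Phi$, then $T(z)$ is $k$-stable for $\Phi$.*

**Proof.** We have $|\beta_i|\le1$, $\beta_j=1$, and $\beta_i=0$ for $i\notin I$. The Hessians $H_i-\beta_iH_j$ therefore have norm at most $2^{1-k}$ and vanish for $i\notin I\setminus\{j\}$.

Since $\|e\|\le r^{-7}$, the bound on $\|T(z)-x\|$ is immediate. For $\|w\|\le2r^2$,

$$|q_i(T(w))-\tilde q_i(w)|=\big|-s(w)\langle w,H_ie\rangle+\tfrac12s(w)^2\langle e,H_ie\rangle\big|\le 4r^{-1}+2r^{-6}\le\tfrac12 .\tag{2.3}$$

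As $\tilde\Phi(0)=\Phi(x)$, this proves (1).

On the same ball, $w\mapsto s(w)e$ is $\frac12$-Lipschitz. By the contraction principle, the image under $T$ of the ball of radius $2^{1-k}$ about $z$ contains the ball of radius $2^{-k}$ about $T(z)$. Applying (2.3) twice proves (2). □

**Recording negative curvature.** For $\theta\in[-1,1]^I$ write $q_\theta=\sum_{i\in I}\theta_iq_i$ and $H_\theta=\sum_{i\in I}\theta_iH_i$, so that $\|H_\theta\|\le1$. A **block** is a pair $(Y,c)$, where $Y$ is a subspace of dimension $p+1$, $c\in\mathbf R^I$, and

$$\langle y,H_iy\rangle=c_i\|y\|^2\qquad(y\in Y,\ i\in I).$$

The algorithm keeps a list of blocks $(Y_b,c_b)$ and the convex body

$$\Theta=\{\theta\in[-1,1]^I:\langle\theta,c_b\rangle\ge-\mu\text{ for all }b\}\supseteq[-\mu/k,\mu/k]^I.\tag{2.4}$$

By John's ellipsoid theorem, there are affine coordinates in which $\Theta$ contains the unit ball and lies in the concentric ball of radius $k$. In these coordinates, let $\mathcal N$ be a maximal $\gamma$-separated subset of $(1-\gamma)\Theta$.

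The algorithm also keeps a list $\mathcal Z$ of pairs $(\theta,z)$, and the subspaces

$$V=V_0+\operatorname{span}\{z,H_1z,\dots,H_pz:(\theta,z)\in\mathcal Z\},\qquad W=V^\perp .$$

A **witness** is a pair $(\theta,z)$ with $\theta\in\mathcal N$, $z\in W$, $\|z\|=1$ and $\langle z,H_\theta z\rangle<-\mu$. We say that a subspace contains the witness if it contains $z$.

To **record** a witness, append it to $\mathcal Z$. If some $\theta$ now occurs $p(k+1)+1$ times, add the block given by the next lemma, update $\Theta$ and $\mathcal N$, and empty $\mathcal Z$.

**Lemma 2.2.** *From $p(k+1)+1$ witnesses in $\mathcal Z$ with the same $\theta$, one obtains a block $(Y,c)$ with $\langle\theta,c\rangle<-\mu$.*

**Proof.** By the definition of $W$, their vectors $z_l$ are orthonormal and conjugate for every $H_i$.

Tverberg's theorem [13] states that any $p(k+1)+1$ points in $\mathbf R^k$ can be divided into $p+1$ groups whose convex hulls share a point $c$. Apply it to the points $(\langle z_l,H_iz_l\rangle)_{i\in I}$. For each group form $\sum_l\sqrt{t_l}\,z_l$, where the $t_l$ are its convex weights for $c$.

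These $p+1$ vectors are orthonormal and conjugate, and each gives the quadratic values $c$. They span a block. Finally, $\langle\theta,c\rangle$ is an average of numbers below $-\mu$. □

**Subspace step.** At a point $\bar x$, define

$$A_\theta=P_W(H_\theta+2\mu\,\mathrm{Id})|_W,\qquad B_\theta=P_W\big(\operatorname{span}\{\nabla q_\theta(\bar x)\}+H_\theta V\big),$$

$$S=\sum_{\theta\in\mathcal N}\ \sum_{l=0}^{m}A_\theta^{\,l}B_\theta\subseteq W.\tag{2.5}$$

The step $\bar y$ is a global solution of

$$\min\Big\{\Phi(\bar x+y):\ y\in V+S+\sum_bY_b,\ \|y\|\le a^2\Big\}.\tag{2.6}$$

The products on the $Y_b$ are already known. Once products have been formed on a basis of $V+S$, neither (2.6) nor the search for a witness in $S$ needs any more.

**Algorithm 2.1** (for a problem of type $k$ and a target $R$).

If $k=0$, take trust-region steps from $0$ until $\Phi$ has decreased by $R$ or a stable point is found. For $k\ge1$ proceed as follows, and return at once if a step finds a $k$-stable point. Each recursive call has its own lists.

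*Step 0.* Set $x=0$, with both lists empty.

*Step 1.* If $\Phi(x)\le\Phi(0)-R$, return $x$. Otherwise set $\bar x=x$ and construct $S$.

*Step 2.* If $S$ contains a witness, record it and go to Step 1. Otherwise solve (2.6). If $\Phi(\bar x+\bar y)\le\Phi(\bar x)-a$, set $x=\bar x+\bar y$ and go to Step 1.

*Step 3.* If $\Phi(x)\le\Phi(\bar x)-ra$, go to Step 1.

*Step 4.* If $x$ is regular, take a curvilinear step and go to Step 3.

*Step 5.* If $\Phi(x)>\Phi(\bar x)-2a$, take a trust-region step and go to Step 3.

*Step 6.* Find a witness in $S+\operatorname{span}\{P_W(x-\bar x)\}$, record it, and go to Step 1.

We now return to (1.1), with $L$, $M$ and $k$ as in Assumption 3.2 below. Set

$$\ell=\frac{\varepsilon}{(k+5)2^{2k+1}L},\qquad \omega=2^{k+1}L\ell^2 .\tag{2.7}$$

The **scaled problem at $x$** has inner functions $u\mapsto f_i(x+\ell u)/\omega$ and outer function $y\mapsto h(\omega y)/\omega$.

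**Algorithm 2.2.**

*Step 0.* Set $x=x_0$ and $R=(L/(M\ell))^{1/6}$.

*Step 1.* Apply Algorithm 2.1 to the quadratic Taylor model of the scaled problem at $x$, forming products from gradient differences as in Lemma 3.5. Let $u$ be its output.

*Step 2.* Set $x:=x+\ell u$. If $u$ was returned as stable, stop. Otherwise go to Step 1.

## 3. Convergence analysis

We make two assumptions on (1.1).

**Assumption 3.1.** $F(x_0)-\inf F\le D<\infty$.

**Assumption 3.2.** There are known constants $L,M>0$ such that, for all $i$ and all $x,y\in\mathbf R^n$,

$$\|\nabla^2f_i(x)\|\le L,\qquad\|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le M\|x-y\|.$$

The functions outside a known set of $k$ indices are affine, where $1\le k\le p$.

One may always take $k=p$. The first four lemmas concern Algorithm 2.1.

**Lemma 3.1.** *The set $\mathcal N$ has the following properties.*

1. *$|\mathcal N|\le(3k/\gamma)^k$. A closed halfspace that meets $\mathcal N$ contains at least the fraction $\frac12(\gamma/k)^k$ of the volume of $\Theta$.*
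2. *Let $E$ be concave on $\operatorname{conv}\mathcal N$, with $-A\le E\le b$ on $\mathcal N$ and $A,b\ge0$. Then $E\le b+O(\gamma)(A+b)$ on $\operatorname{conv}\mathcal N$. If $E$ is affine, such a bound holds on all of $\Theta$.*

**Proof.** Use the coordinates that define $\mathcal N$. The balls of radius $\gamma/2$ about its points have disjoint interiors, and the balls of radius $\gamma$ lie in $\Theta$. Comparing volumes gives (1).

Every point of $(1-\gamma)\Theta$ is within $\gamma$ of $\mathcal N$, so every point of $\Theta$ is within $(k+1)\gamma\le\frac12$ of $\mathcal N$. Comparing support functions shows that $\operatorname{conv}\mathcal N$ contains the ball of radius $\frac12$ about the origin.

Let $\theta\in\operatorname{conv}\mathcal N$, and choose $\theta'\in\mathcal N$ within $\gamma$ of $(1-2\gamma)\theta$. Then $\theta'=(1-2\gamma)\theta+2\gamma\theta''$ with $\|\theta''\|\le\frac12$. Concavity gives $E(\theta'')\ge-A$, and hence

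$$b\ge E(\theta')\ge(1-2\gamma)E(\theta)-2\gamma A .$$

This is the first claim of (2). If $E$ is affine, its values on the ball of radius $\frac12$ lie in $[-A,b]$, so $\|\nabla E\|\le A+b$. Thus $E\le b+(k+1)\gamma(A+b)$ on $\Theta$. □

**Lemma 3.2.** *One call of Algorithm 2.1 records $O(r^{40k}\log r)$ witnesses in its own list. Each execution of Steps 1 and 2 uses $O(a/r)$ products.*

**Proof.** A block formed at $\theta\in\mathcal N$ removes from $\Theta$ the halfspace $\{\theta':\langle\theta',c\rangle\le\langle\theta,c\rangle\}$. The volume of $\Theta$ starts at $2^k$ and, by (2.4), never falls below $(2\mu/k)^k$. Lemma 3.1(1) therefore bounds the number of blocks by

$$2(k/\gamma)^k\,k\ln(k/\mu)=O(r^{20k}\log r).$$

At most $p(k+1)|\mathcal N|+1=O(r^{20k})$ witnesses are recorded before the next block is formed. This proves the first assertion and shows that $\dim V=O(r^{20k})$.

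Since $m=O(r^{40k+7})$, Steps 1 and 2 use

$$O\big(|\mathcal N|(1+\dim V)m\big)=O(r^{80k+7})=O(a/r)$$

products. □

The next lemma is the central one. The point $\bar x+u$ in it need not be known when the subspace step is computed.

**Lemma 3.3.** *Suppose that $\bar x+u$ is degenerate, that $\|u\|\le4r^2a$, and that $S'=S+\operatorname{span}\{P_Wu\}$ contains no witness. Then*

$$\Phi(\bar x+\bar y)\le\Phi(\bar x+u)+a .$$

**Proof.** We construct a feasible point of (2.6) at which every $q_i$ is within $a$ of $q_i(\bar x+u)$. Put $v=P_Vu$, so that $u\in v+S'$, and define

$$\Psi_\theta(y)=q_\theta(\bar x+y)-q_\theta(\bar x+u)+\mu\|y\|^2 .$$

*Part 1: a lower bound.* Let $\theta\in\operatorname{conv}\mathcal N$. Since $S'$ contains no witness, $\Psi_\theta$ is $\mu$-strongly convex on $v+S'$. Degeneracy and the inclusion $W\subseteq V_0^\perp$ give

$$\|P_W\nabla\Psi_\theta(u)\|\le kG+2\mu\|u\|\le kG+1 .$$

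Also $0\le\Psi_\theta(u)\le16a/r$. Hence, for $y\in v+S'$,

$$\Psi_\theta(y)\ge-(kG+1)\|y-u\|+\tfrac\mu2\|y-u\|^2\ge-A,\qquad A=\frac{(kG+1)^2}{2\mu}.\tag{3.1}$$

By (2.1), $A=O(r^{19}a)$ and $\gamma A=O(a/r)$.

*Part 2: each point of $\mathcal N$ separately.* Define $E(\theta)=\min_{y\in v+S}\Psi_\theta(y)$. This function is concave and at least $-A$ on $\operatorname{conv}\mathcal N$.

Fix $\theta\in\mathcal N$. On $S'$, the quadratic $w\mapsto\Psi_\theta(v+w)$ has Hessian $\hat A=P_{S'}A_\theta|_{S'}$, with spectrum in $[\mu,2]$. Its gradient at $0$ is

$$b=P_W\nabla q_\theta(\bar x+v)\in B_\theta,\qquad \|b\|\le kG+\|u\|.$$

By (2.5), $\hat A^{\,l}b=A_\theta^{\,l}b\in S$ for $l\le m$. Thus the $m$-th conjugate gradient iterate lies in $S$. By the standard Chebyshev estimate [15, Chapter 5], its value exceeds the minimum over $S'$ by at most

$$4\exp\big(-4m\sqrt{\mu/2}\big)\,\frac{\|b\|^2}{2\mu}\le1 .$$

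The last inequality holds because $m\sqrt\mu\ge\sqrt r$, while the other factors are polynomial in $r$. Therefore $E(\theta)\le\Psi_\theta(u)+1=O(a/r)$ on $\mathcal N$.

*Part 3: all of $\Theta$ at once.* By Lemma 3.1(2), $E\le O(a/r)$ on $\operatorname{conv}\mathcal N$. On this compact convex set, $\Psi_\theta(y)$ is affine in $\theta$ and strongly convex in $y$. The minimax theorem gives a single $y\in v+S$ with $\Psi_\theta(y)\le O(a/r)$ for all $\theta\in\operatorname{conv}\mathcal N$.

By (3.1), $\|y-u\|=O(G/\mu)=O(r^{12}a)$. By (3.1) and the affine case of Lemma 3.1(2), the bound $\Psi_\theta(y)\le O(a/r)$ extends to $\Theta$. Let

$$\xi=\big(q_i(\bar x+y)-q_i(\bar x+u)\big)_{i\in I}.$$

Since $y-u\in W$ and $\bar x+u$ is degenerate, $|\xi_i|\le G\|y-u\|+\frac12\|y-u\|^2$. We have obtained

$$\langle\theta,\xi\rangle\le a\quad(\theta\in\Theta),\qquad\|\xi\|_1=O(r^{24}a^2).\tag{3.2}$$

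The functions $q_i$ with $i\notin I$ agree at $\bar x+y$ and $\bar x+u$, because $y-u\perp V_0$.

*Part 4: correction by the blocks.* Let

$$\mathcal T=\Big\{t\ge0:\sum_bt_b\le\|\xi\|_1/\mu\Big\}.$$

For each $\theta\in[-1,1]^I$ there is $t\in\mathcal T$ with $\langle\theta,\xi+\sum_bt_bc_b\rangle\le a$. If $\theta\in\Theta$, take $t=0$. Otherwise some block has $\langle\theta,c_b\rangle<-\mu$, and we put all the allowed weight on it.

The minimax theorem now gives one $t\in\mathcal T$ with

$$\Big\|\xi+\sum_bt_bc_b\Big\|_1\le a .\tag{3.3}$$

By Carathéodory's theorem, we may assume that at most $k+1$ of the $t_b$ are nonzero.

Start at $\bar x+y$ and treat these blocks in turn. Since $\dim Y_b=p+1$, there is a vector in $Y_b$ of length $\sqrt{2t_b}$ that is orthogonal to all $p$ gradients at the current point. Adding it changes $q_i$ by exactly $t_b(c_b)_i$ for $i\in I$, and leaves the other $q_i$ unchanged.

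By (3.2), these corrections have total length $O(r^{15}a^{3/2})$. As $a\ge r^{88}$, the final displacement from $\bar x$ is at most $a^2$, so it is feasible in (2.6). By (3.3) and the Lipschitz property of $h$, its value is at most $\Phi(\bar x+u)+a$. □

**Lemma 3.4.** *Let $0\le k\le p$, and let $R$ be sufficiently large. On a problem of type $k$, Algorithm 2.1 is well defined and uses $O(R^{1-\alpha_k})$ products. It returns a point $x$ with $\|x\|\le R^2$ that is $k$-stable or satisfies $\Phi(x)\le\Phi(0)-R$.*

**Proof.** For $k=0$, at most $R+1$ steps are taken, each of length at most one, and no products are needed. Let $k\ge1$ and assume the assertion for $k-1$.

By Lemma 2.1, a curvilinear step uses $O(r^{1-\alpha_{k-1}})$ products and has length at most $2r^2$. Unless it ends the run, it decreases $\Phi$ by at least $r/2$. Thus every nonterminal step in Steps 4 and 5 has length at most $4r$ times its decrease.

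Suppose that Step 6 is reached. Then $x$ is degenerate and

$$2a\le\Phi(\bar x)-\Phi(x)<ra,\qquad\text{so that}\qquad\|x-\bar x\|\le4r^2a .$$

If the required witness did not exist, Lemma 3.3 would give $\Phi(\bar x+\bar y)\le\Phi(\bar x)-a$. Step 2 would then have accepted $\bar y$. Hence Step 6 is well defined.

Every step starts at a point where $\Phi>\Phi(0)-R-ra\ge\Phi(0)-2R$. There are therefore $O(R/r)$ curvilinear steps, with total cost $O(Rr^{-\alpha_{k-1}})$.

To count the remaining products, call the work between two visits to Step 1 a round. A round contains at most $2a+1$ trust-region steps. Apart from its curvilinear steps, it costs $O(a)$ by Lemma 3.2. Except possibly for the last one, each round falls into one of three cases.

*Case (1): the subspace step is accepted.* The decrease is at least $a$ and the cost is $O(a/r)$. These rounds cost $O(R/r)$ in total.

*Case (2): the round ends in Step 3.* The decrease is at least $ra$. These rounds also cost $O(R/r)$.

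*Case (3): a witness is recorded.* By Lemma 3.2, these rounds cost $O(r^{120k+8}\log r)$. This is $O(R/r)$, since $R\ge r^{120k+10}$.

The total cost is $O(Rr^{-\alpha_{k-1}})=O(R^{1-\alpha_k})$.

Finally, the subspace, curvilinear and trust-region steps have total lengths $O(Ra)$, $O(Rr)$ and $O(R)$, respectively. Their sum is at most $R^2$. □

Gradient differences give only approximate products. The next lemma turns them into exact products for a nearby model.

**Lemma 3.5.** *Fix $\eta>0$, and let $H_i$ be the Hessians of the scaled problem at $u=0$. Requests for products can be answered, with at most one evaluation of $f'$ each, so that all answers are exact products with symmetric matrices $\hat H_i$ satisfying $\|\hat H_i-H_i\|\le\eta$. If $f_i$ is affine, then $\hat H_i=0$.*

**Proof.** By orthonormalization and linearity, it suffices to answer requests at orthonormal vectors $u_1,u_2,\dots$. Since $M$ is known, a gradient difference with a sufficiently short step gives $y_{ij}$ with $\|y_{ij}-H_iu_j\|\le\eta2^{-j}$. Answer with the vector

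$$y_{ij}+\sum_{l<j}\big(\langle y_{il},u_j\rangle-\langle y_{ij},u_l\rangle\big)u_l .$$

At most $n$ vectors $u_j$ ever occur. Complete them to an orthonormal basis. For each requested $j$ and each $l\ge j$, let the $(l,j)$ and $(j,l)$ entries of $\hat H_i$ be $\langle y_{ij},u_l\rangle$. Take the remaining entries from $H_i$.

Then $\hat H_iu_j$ is the answer given, and the squared Frobenius norm of $\hat H_i-H_i$ is at most $2\eta^2\sum_{j\ge1}4^{-j}\le\eta^2$. For affine $f_i$, all the $y_{ij}$ vanish. □

Algorithm 2.2 uses this lemma with $\eta=R^{-4}/12$.

**Theorem 3.1.** *Suppose that Assumptions 3.1 and 3.2 hold. There is a constant $C_p$, depending only on $p$, such that for $0<\varepsilon\le L^2/(C_pM)$, Algorithm 2.2 stops at an $\varepsilon$-K-T point after at most*

$$C_p\left[\frac{LD}{\varepsilon^2}\Big(\frac{M\varepsilon}{L^2}\Big)^{\alpha_k/6}+\Big(\frac{L^2}{M\varepsilon}\Big)^{1/6}\right],\qquad\alpha_k=\frac1{130^k\,k!},$$

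*evaluations of $(f,f')$.*

**Proof.** The restriction on $\varepsilon$ makes $R$ as large as required. By (2.7), the scaled Hessians have norm at most $2^{-k-1}$ and Lipschitz constant at most $M\ell/(4L)=R^{-6}/4$.

By Lemma 3.5, each call of Algorithm 2.1 coincides with an exact run on a problem $\Phi$ of type $k$. Moreover $\Phi(0)=F(x)/\omega$, and for $\|u\|\le2R^2$,

$$\big|\Phi(u)-F(x+\ell u)/\omega\big|\le\frac{R^{-6}}{24}\|u\|^3+\frac\eta2\|u\|^2\le\frac12 .\tag{3.4}$$

Every call except the last therefore decreases $F$ by at least $\omega R/2$. There are at most $1+2D/(\omega R)$ calls, and each uses $O(R^{1-\alpha_k})$ evaluations by Lemma 3.4. Substituting $\omega$ and $R$ gives the stated bound.

Let $x$ now be the final point, and put $\rho=2^{-k}\ell$. Stability and (3.4) give

$$F(x+d)\ge F(x)-(k+4)\omega\qquad(\|d\|\le\rho).$$

The linearization error on this ball is at most $L\rho^2/2\le\omega$, and $(k+5)\omega=\varepsilon\rho$ by (2.7). Thus

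$$h(f(x)+f'(x)d)\ge F(x)-\varepsilon\rho\qquad(\|d\|\le\rho).\tag{3.5}$$

The left side is convex in $d$ and equals $F(x)$ at $d=0$. It is therefore at least $F(x)-\varepsilon\max\{\rho,\|d\|\}$ for every $d$. Since $\rho\le\varepsilon/L$, this implies (1.2). □

**Remark 3.1.** The bound involves neither $n$, nor the sizes of the gradients, nor any measure of their independence. Affine functions affect the constant but not the exponent.

## 4. The case of two functions

Let $p=2$ and $h=\max$. The multiplier is now a scalar, and one subspace can serve for regular and degenerate points alike. In this section we allow randomization and exact Hessian-vector products.

Let $\Phi=\max\{q_1,q_2\}$ with $\|H_i\|\le1$. For $\lambda\in[0,1]$ write

$$q(\lambda;\cdot)=(1-\lambda)q_1+\lambda q_2,\qquad H(\lambda)=(1-\lambda)H_1+\lambda H_2 .$$

We use the following result [16]. For a symmetric matrix of order at most $n$ and norm at most one, the Lanczos method with a random start finds a unit vector whose Rayleigh quotient is within $\nu/4$ of the least eigenvalue. It uses $O(\nu^{-1/2}\log(n/\delta'))$ products and succeeds with probability at least $1-\delta'$. In the two lemmas below, all Lanczos runs are assumed to succeed.

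**Lemma 4.1.** *For $0<\nu<1$, $O(\log(2/\nu))$ Lanczos runs give a subspace $V_\nu$ of dimension $O(\log(2/\nu))$ and a closed, possibly empty, interval $I_\nu\subseteq[0,1]$ such that:*

1. *if $\lambda\in I_\nu$, then $H(\lambda)\succeq-2\nu\,\mathrm{Id}$ on $V_\nu^\perp$;*
2. *if $\lambda\in[0,1]\setminus I_\nu$, then $H(\lambda)\prec-\nu\,\mathrm{Id}$ on some three-dimensional subspace of $V_\nu$.*

**Proof.** Work first on a subspace $U$. Call $\lambda$ good if $H(\lambda)\succeq-2\nu\,\mathrm{Id}$ on $U$. The good values form an interval. Say that a unit vector $z\in U$ excludes $\lambda$ if $\langle z,H(\lambda)z\rangle<-\nu$.

Run Lanczos at $\lambda$, and recall that $\|H_2-H_1\|\le2$. If the quotient is below $-5\nu/4$, the vector excludes a half-line containing $[\lambda-\nu/8,\lambda+\nu/8]$. Otherwise all values within $\nu/4$ of $\lambda$ are good.

The values not yet excluded or known to be good form at most two intervals. Testing their midpoints decides all of $[0,1]$ in $O(\log(2/\nu))$ runs.

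Perform this procedure three times. Each time, take for $U$ the orthogonal complement of all vectors $z,H_1z,H_2z$ from the earlier passes. Let $V_\nu$ be the span of all such vectors from the three passes, and let $I_\nu$ be the convex hull of the values found good. Then (1) follows by convexity. A value outside $I_\nu$ is excluded in every pass, by three vectors that are orthogonal and conjugate. This gives (2). □

For $\nu\ge1$, the same conclusions hold with $V_\nu=\{0\}$ and $I_\nu=[0,1]$. The next proof uses a reduced-basis approximation of the kind studied in [17].

**Lemma 4.2.** *For $R\ge40$, one can find $y$ with $\|y\|\le4R$ and*

$$\Phi(y)\le\min_{\|u\|\le R}\Phi(u)+R/2+5,$$

*using $O\big(\sqrt R\,[\log^7R+\log R\,\log(n/\delta')]\big)$ products.*

**Proof.** Let $\nu$ range over the powers of two in $[1/(8R),R^2]$. Put

$$V=\operatorname{span}\{\nabla q_1(0),\nabla q_2(0)\}+\sum_\nu V_\nu,\qquad W=V^\perp,\qquad Q=P_V+8P_W .$$

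Then $\dim V=O(\log^2R)$. The smooth function

$$\hat\Phi=\tfrac12(q_1+q_2)+\sqrt{1+\tfrac14(q_1-q_2)^2}$$

lies between $\Phi$ and $\Phi+1$. Let $y^*$ minimize $\hat\Phi(y)+\langle y,Qy\rangle/(16R)$ subject to $\langle y,Qy\rangle\le9R^2$. Then

$$\Phi(y^*)\le\min_{\|u\|\le R}\Phi(u)+R/2+1 .\tag{4.1}$$

The first-order conditions give $\lambda\in(0,1)$ and $\sigma\ge1/(8R)$ with $\nabla q(\lambda;y^*)+\sigma Qy^*=0$. Write $y^*=v+w$ with $v\in V$ and $w\in W$. Then

$$A(\lambda,8\sigma)\,w=-P_WH(\lambda)v,\qquad A(\lambda,s):=P_WH(\lambda)|_W+s\,\mathrm{Id}.\tag{4.2}$$

We construct, without knowing $y^*$, a subspace $S\subseteq W$ containing a point within $1/R$ of $w$. If $\sigma>R^2/2$, then (4.2) gives $\|w\|\le1/R$, and any subspace will do. Otherwise choose $\nu\in[\sigma,2\sigma)$ from our list.

The Hessian of $\hat\Phi$ at $y^*$ differs from $H(\lambda)$ by a matrix of rank at most one, and there is only one constraint. By the second-order necessary conditions, $H(\lambda)+\sigma Q$ is positive semidefinite on a subspace of codimension at most two. Lemma 4.1(2) therefore forces $\lambda\in I_\nu$.

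It thus suffices to approximate the solutions of (4.2) on each rectangle $I_\nu\times[4\nu,8\nu]$, where $A(\lambda,s)\succeq2\nu\,\mathrm{Id}$. Let $(\lambda_0,s_0)$ lie in such a rectangle, put $A_0=A(\lambda_0,s_0)$, and let $\zeta$ be the distance from $\lambda_0$ to the nearer end of $I_\nu$. Since $A(\lambda_0\pm\zeta,s_0)\succeq0$ and $\|H_2-H_1\|\le2$,

$$\pm\max\{\zeta,\nu\}\,P_W(H_2-H_1)|_W\preceq A_0 .$$

Consequently $\frac12A_0\preceq A(\lambda,s)\preceq\frac32A_0$ on the cell

$$|\lambda-\lambda_0|\le\tfrac14\max\{\zeta,\nu\},\qquad|s-s_0|\le\nu/2 .$$

Spacing the centres geometrically from the ends of each $I_\nu$, we cover all the rectangles by $O(\log^2R)$ cells.

On each cell, $A_0$ has condition number $O(R)$. Chebyshev approximation gives a polynomial $\Pi$ in $A_0$, of degree $O(\sqrt R)$, with $\|\mathrm{Id}-\Pi A_0\|\le1/8$. The iteration

$$w_0=0,\qquad w_{j+1}=w_j+\Pi\big(b-A(\lambda,s)w_j\big)$$

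contracts the error by the factor $3/4$ in the $A(\lambda,s)$-norm. For $\|b\|\le3R$, some fixed $N=O(\log R)$ gives Euclidean error at most $1/R$.

The iterate $w_N$ is linear in $b$ and is a polynomial of degree less than $N$ in $(\lambda,s)$. For $b\in P_W(H_1V+H_2V)$, it therefore lies in the span of its values on an $N\times N$ grid of parameters and a basis of that subspace. Let $S$ be the sum of these spans over all cells. There are $O(\log^6R)$ vectors to compute, each with $O(\sqrt R\log R)$ products.

Finally, minimize $\Phi$ over $y\in V+S$ with $\|y\|\le4R$. Since $\nabla q_i(0)\in V$, we have $\|P_W\nabla q_i(y^*)\|\le3R$. Replacing $w$ by its approximation thus changes each $q_i$ by at most $4$. With (4.1) and the cost of the Lanczos runs, this proves the lemma. □

**Theorem 4.1.** *Let $F=\max\{f_1,f_2\}$ satisfy Assumptions 3.1 and 3.2, and let $0<\delta<1/2$. For sufficiently small $\varepsilon$, a randomized algorithm finds an $\varepsilon$-K-T point with probability at least $1-\delta$, using*

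$$O\big(\varepsilon^{-7/4}\log^7(n/(\varepsilon\delta))\big)$$

*evaluations of $(f,f')$ and Hessian-vector products. The constant and the threshold for $\varepsilon$ depend only on $L$, $M$ and $D$.*

**Proof.** Use the scaling (2.7) with $k=2$, and set $R=\frac15\sqrt{L/(M\ell)}$. The quadratic Taylor model of the scaled problem has error at most $R/16$ for $\|u\|\le4R$.

At each iterate, apply Lemma 4.2 to this model. Accept its step if the scaled objective decreases by at least $R/4$. There are $O(\varepsilon^{-3/2})$ accepted steps, and $\sqrt R=O(\varepsilon^{-1/4})$. Give the $j$-th Lanczos run the failure probability $\delta/(2j^2)$, so that all runs succeed with probability at least $1-\delta$.

At the first rejection, take at most $\lfloor R\rfloor$ trust-region steps on the scaled problem itself. Suppose that all of them move. They then reach a point $u$ with $\|u\|\le R$ and a true decrease of at least $R$. By Lemma 4.2, the rejected step would have had a true decrease of at least

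$$R-R/16-(R/2+5)-R/16\ge R/4,$$

which is a contradiction.

Hence at one of these points, the linearized scaled objective decreases by less than $2$ on the unit ball. This point satisfies (3.5), and therefore (1.2). The final phase occurs once and costs $O(\varepsilon^{-1/2})$ evaluations. □

## 5. Conclusions

For any fixed number of functions with bounded and Lipschitz continuous Hessians, and an objective bounded below, the SQP stopping test can be met with polynomially fewer than $\varepsilon^{-2}$ gradient evaluations. The method is deterministic, its bound is independent of the dimension, and it needs no constraint qualification. For the maximum of two functions, a randomized method with Hessian-vector products reaches the exponent $7/4$ known for one smooth function.

We have not determined the optimal exponent for general $p$. By [9] and Theorem 3.1, the deterministic exponent lies between $7/4$ and $2-\alpha_p/6$, and we do not know whether it tends to $2$ as $p$ grows. The lower bound of [9] does not apply to the randomized method of Section 4. The parameters (2.1) were chosen to keep the proof short and are not suitable for computation, so we report no numerical experiments.
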